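\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\caU}{\mathcal{U}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Attaining the Exact Curvature Ratio for Monotone Submodular Maximization under a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of a monotone submodular function with curvature $c$ on $n$ elements under a knapsack constraint. Yoshida obtained the ratio $1-c/\ee-\epsilon$ in time $(1/\epsilon)^{\poly(1/\epsilon)}\poly(n)$. We remove the loss $\epsilon$: for every $c>0$, the optimal ratio $1-c/\ee$ is attained in randomized time $\min\{(2/c)^{O(1/c)}\poly(n),\ n^{O(\log^4(2/c))}\}$. Consequently, for all $c\in[0,1]$, the ratio $1-c/\ee-\epsilon$ is attained in time quasi-polynomial in $n$ and $1/\epsilon$.

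We also prove that $\poly(n,1/\epsilon)$ value queries do not suffice for the latter ratio, and that a polylogarithmic exponent of $n$ is necessary. As an application, we sharpen the known guarantee for the budget allocation problem.
\end{abstract}

\section{Introduction}

Let $f:2^E\to\bbR_+$ be a monotone submodular function on $n$ elements, given by a value oracle, and let $w:E\to[0,1]$. Our subject is the problem
\[
\text{maximize } f(S)\quad\text{subject to } w(S)\le 1,\ S\subseteq E.
\]
The best polynomial-time approximation ratio for it is $1-1/\ee$~\cite{Svi,Feige}. Better ratios are possible when $f$ is close to linear, as measured by the \emph{curvature}~\cite{CC}
\[
c_f=1-\min_{e\in E:\,f(e)>0}\frac{f(E)-f(E-e)}{f(e)}.
\]
Sviridenko, Vondr\'ak, and Ward~\cite{SVW} proved that polynomially many queries cannot beat $1-c_f/\ee$ by a constant, even for equal weights. Yoshida~\cite{Yos} came within $\epsilon$ of this threshold for arbitrary weights, in time $O(n^5+n^4\,\mathrm{polylog}(n)\,(1/\epsilon)^{\poly(1/\epsilon)})$.

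This leaves two questions. Can the threshold itself be attained? And can the running time be made polynomial in $1/\epsilon$, as it is for $c_f=0$~\cite{IK} and for $c_f=1$~\cite{Svi}? We answer both. The first answer is positive.

\begin{theorem}\label{the:intro}
There is a randomized algorithm that, given $f$, $w$, and a number $c\in(0,1]$ with $c\ge c_f$, always outputs a set $S$ with $w(S)\le1$, and satisfies
\[
\E[f(S)]\ge\Bigl(1-\frac c\ee\Bigr)f(O),
\]
where $O$ is an optimal solution. Moreover, $f(S)\ge(1-\frac c\ee+\frac{c}{\ee n})f(O)$ with probability at least $1-2^{-n}$. The running time is
\[
\min\Bigl\{(2/c)^{O(1/c)}\,n^{O(1)},\ \ n^{O(\log^4(2/c))}\Bigr\}.
\]
\end{theorem}

The curvature can be computed with $O(n)$ queries, so we may take $c=c_f$ whenever $c_f>0$. For $c_f=0$, attaining the threshold means solving the NP-hard knapsack problem exactly. The choice $c=\max\{c_f,\epsilon\}$ covers all curvatures.

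\begin{corollary}\label{cor:eps}
For every $\epsilon\in(0,1)$, the ratio $1-c_f/\ee-\epsilon$ can be attained in time
\[
\min\Bigl\{(2/\epsilon)^{O(1/\epsilon)}\,n^{O(1)},\ \ n^{O(\log^4(2/\epsilon))}\Bigr\}.
\]
\end{corollary}

The second bound reduces the dependence on $1/\epsilon$ from exponential to quasi-polynomial. It cannot be reduced to a polynomial.

\begin{theorem}\label{the:lower}
Suppose that a randomized algorithm makes at most $q(n,\epsilon)$ value queries and, on every instance, outputs a feasible set $S$ with $\E[f(S)]\ge(1-c_f/\ee-\epsilon)f(O)$.
\begin{itemize}
\item[(i)] Along a sequence of pairs $(n,\epsilon)$ with $\epsilon\to0$ and $n\ge1/\epsilon$, we have
\[
q(n,\epsilon)\ge n^{\Omega\left(\sqrt{\log(1/\epsilon)}/\log\log(1/\epsilon)\right)}.
\]
\item[(ii)] If $q(n,\epsilon)\le h(\epsilon)\,n^a$ for a constant $a$, then $h(\epsilon)\ge2^{2^{\Omega(\sqrt{\log(1/\epsilon)})}}$ along a sequence $\epsilon\to0$.
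\end{itemize}
\end{theorem}

Thus the best exponent $\kappa(\epsilon)$ in a bound of the form $n^{\kappa(\epsilon)}$ grows as $\log^{\Theta(1)}(1/\epsilon)$, and a fixed power of $n$ is incompatible with a quasi-polynomial dependence on $1/\epsilon$. The hard instances have $\epsilon=c_f^2/2$, so both lower bounds also apply to the exact ratio, with $c$ in place of $\epsilon$.

A gap remains between the powers $1/2$ and $4$ of the logarithm. Also, the degree of our factor $n^{O(1)}$ is an absolute constant but exceeds five, so the algorithm of~\cite{Yos} is faster when a fixed loss $\epsilon$ is acceptable.

For the budget allocation problem, Theorem~\ref{the:intro} gives a ratio above $1-1/\ee$ without the constant bounds on degrees and capacities assumed in~\cite{Yos}; see Section~\ref{sec:applications}.

\subsection{Proof technique}

Following~\cite{SVW}, we write $f=g+\ell$ with $g$ monotone submodular and $\ell$ linear, and aim for the value $(1-1/\ee)g(O)+\ell(O)$. Following~\cite{Svi}, we first guess the $K$ most valuable elements of $O$. After scaling, every remaining element has $g(e)\le1$ and $\ell(e)<M\approx1/c$, and the guess pays for an additive error of about $K/\ee$. Dropping one element from a fractional solution costs up to $M$, so standard rounding would lead to time $n^{O(1/c)}$. We therefore need to preserve $\ell$ to within much less than the value of one element.

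Our basic tool is a local search over the \emph{fractional} vertices of a polytope with $r$ side constraints. It maximizes the Lov\'asz extension of the potential of Filmus and Ward~\cite{FW}, plus $\ell$. This objective is convex, so the search can stay at vertices, where only $O(r)$ coordinates are fractional. We show that its additive error is $O(r)$.

We use this tool in two ways. The first algorithm groups the elements by $\lfloor\ell(e)\rfloor$ and prescribes how many to take from each group. A failed choice of these $M$ numbers yields a halfspace that contains the correct choice, so Lenstra's method~\cite{Len} can replace enumeration. The second algorithm replaces the equation $\sum_{e\in S}\lfloor\ell(e)\rfloor=\sum_{e\in O}\lfloor\ell(e)\rfloor$ by $O(\log M)$ equations with coefficients in $\{-1,0,1\}$, and guesses $O(\log^4M)$ elements that can absorb any rounding error. Some elements do not fit this description, but $O$ has only $n^{O(\log M)}$ possible traces on them. Both facts come from the pigeonhole argument for equal subset sums, which also underlies the integer Carath\'eodory bound of~\cite{ES}.

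For the lower bound, a large linear term forces good solutions to fill the knapsack exactly. This encodes the condition that certain nearly orthogonal vectors sum to zero. A quadratic perturbation makes zero-sum sets slightly worse than typical sets. We then hide an optimal set, building on the hard functions of Nemhauser and Wolsey~\cite{NW} and on smoothing in the style of Vondr\'ak~\cite{Von}.

\subsection{Related work}

Conforti and Cornu\'ejols~\cite{CC} proved the greedy ratio $(1-\ee^{-c_f})/c_f$ for a cardinality constraint. Sviridenko, Vondr\'ak, and Ward~\cite{SVW} obtained $1-c_f/\ee-\epsilon$ for a matroid; one of their algorithms adds a linear term to the Filmus--Ward potential, as we do. Feldman~\cite{Fel} removed their guessing step. Harshaw et al.~\cite{HFWK} treated nonpositive linear terms under a cardinality constraint. Klimm and Knaack~\cite{KK} analyzed greedy algorithms with curvature under a knapsack constraint. To our knowledge, \cite{Yos} has remained the best result near the ratio $1-c_f/\ee$ for a knapsack constraint.

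For the ratio $1-1/\ee$, the $O(n^5)$ queries of~\cite{Svi} were reduced to $O(n^4)$~\cite{FNS,KSS} and recently to $O(n^2)$ by Jiang et al.~\cite{Jiang}, who also proved an $\Omega(n^{4/3})$ lower bound for deterministic algorithms. Their proof also perturbs the function $1-\ee^{-|S|/k}$. Ene and Nguyen~\cite{EN} obtained $1-1/\ee-\epsilon$ in nearly linear time for fixed $\epsilon$. None of these ratios improves with the curvature.

Bruggmann and Zenklusen~\cite{BZ} studied simplex-like local search for submodular maximization on $0/1$ polytopes, and used the Lov\'asz extension in their analysis. Versions of Lenstra's method that query only integer points are known (see Basu~\cite{Basu}), and Lemma~\ref{lem:lenstra} is such a version.

\subsection{Organization}

Section~\ref{sec:pre} fixes notation and lists the results that we cite. Section~\ref{sec:reduction} reduces Theorem~\ref{the:intro} to an additive guarantee, which is proved in Section~\ref{sec:algorithm}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:applications} treats budget allocation.

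\section{Preliminaries}\label{sec:pre}

We write $f_S(T)=f(S\cup T)-f(S)$, and $\bone_S$ for the characteristic vector of $S$. A linear function $\ell$ is identified with its coefficient vector, so $\ell(x)=\ip{\ell}{x}$. We assume $n\ge2$. Running times suppress a fixed polynomial factor in the encoding length of the input numbers and oracle answers.

Let $\Phi:2^E\to\bbR$ be submodular with $\Phi(\emptyset)=0$. Its \emph{Lov\'asz extension} on $[0,1]^E$ is $\widehat\Phi(z)=\int_0^1\Phi(\{e:z(e)\ge\theta\})\,d\theta$. For an ordering $\pi$ of $E$, let $u^\pi(e)$ be the marginal $\Phi$-value of $e$ with respect to its predecessors. We call $\pi$ \emph{compatible} with $z$ if $z$ is nonincreasing along $\pi$.

\begin{lemma}[\cite{Lov}]\label{lem:lovasz}
We have $\widehat\Phi(z)=\max_\pi\ip{u^\pi}{z}$, and every ordering compatible with $z$ attains the maximum. In particular, $\widehat\Phi$ is convex.
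\end{lemma}

A family of sets \emph{shatters} $W$ if every subset of $W$ is the intersection of $W$ with a member of the family.

\begin{lemma}[Sauer--Shelah lemma~\cite{Sau}]\label{lem:sauer}
A family of subsets of an $n$-element set that shatters no set of size $d$ has at most $\sum_{i<d}\binom ni$ members.
\end{lemma}

For an ellipsoid $\caE\subseteq\bbR^m$, let $\caE^-$ be $\caE$ shrunk about its center by the factor $m+1$. The \emph{width} of $\caE$ along $h$ is $\max_{x,x'\in\caE}\ip{h}{x-x'}$.

\begin{lemma}\label{lem:geometry}
The following hold in dimension $m$.
\begin{itemize}
\item[(i)] \emph{(\cite{Kan})} Integer programming and the Euclidean shortest and closest lattice vector problems are solvable in time $m^{O(m)}$ times a polynomial in the input length. In particular, in this time one can find an integer point of a rational ellipsoid, if there is one, and a nonzero integer vector along which its width is smallest.
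\item[(ii)] \emph{(\cite{Ban})} An ellipsoid without integer points has width at most $m$ along some nonzero integer vector.
\item[(iii)] \emph{(Shallow-cut ellipsoid method~\cite[Section~3.3]{GLS})} Start with the ball of radius $R\ge2$ about the origin. Suppose that, for each current ellipsoid $\caE$, we supply a rational closed halfspace whose boundary meets $\caE^-$. The method computes the next ellipsoid in polynomial time. Each ellipsoid has encoding length $\poly(m,\log R)$ and contains all points of the ball that lie in the halfspaces supplied so far. After $\poly(m,\log R)$ steps, the volume is less than one.
\end{itemize}
\end{lemma}

\section{Reduction}\label{sec:reduction}

We derive Theorem~\ref{the:intro} from the following result, whose error term does not grow with $n$.

\begin{theorem}\label{the:gl}
Let $g:2^E\to\bbR_+$ be monotone submodular with $g(\emptyset)=0$ and $g(e)\le1$ for all $e$. Let $M\ge2$ be an integer, let $\ell$ be linear with $0\le\ell(e)<M$, and let $b\ge0$ and $\delta\in(0,1/2)$. One can compute a set $S$ with $w(S)\le b$ such that, with probability at least $1-\delta$,
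\[
g(S)+\ell(S)\ge\Bigl(1-\frac1\ee\Bigr)g(O)+\ell(O)-\Delta\qquad\text{for every $O$ with }w(O)\le b,
\]
with either of the following parameters:
\begin{itemize}
\item[(a)] $\Delta=9$ and running time $M^{O(M)}\poly(n,\log(1/\delta))$;
\item[(b)] $\Delta=O(\log^4M)$ and running time $n^{O(\log^4M)}\poly(\log(1/\delta))$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{the:intro}]
Put $M=\lceil1/c\rceil+1$ and $\delta=c2^{-n}/3$. Choose (a) or (b), and put $K=\lceil3\Delta\rceil+1$. The algorithm returns the best of the following candidates.

Every feasible set of size at most $K$ is a candidate. In addition, consider each sequence $(o_1,\dots,o_K)$ of distinct elements such that $A=\{o_1,\dots,o_K\}$ is feasible and $\tau:=f_{A-o_K}(o_K)>0$. On the ground set $E'=\{e\notin A:f_A(e)\le\tau\}$, define
\[
\ell(T)=\frac{1-c}{c\tau}\sum_{e\in T}f_A(e),\qquad g(T)=\frac{f_A(T)}{c\tau}-\ell(T).
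\]
The function $g$ is submodular. It is monotone because $f_{A\cup T}(e)\ge(1-c)f(e)\ge(1-c)f_A(e)$ for $e\in E'\setminus T$. Also, $g(e)=f_A(e)/\tau\le1$ and $\ell(e)<M$. We apply Theorem~\ref{the:gl} with $b=1-w(A)$ to obtain $S'$, and take $A\cup S'$ as a candidate.

If $|O|\le K$, then $O$ is a candidate. Otherwise, order $O$ greedily by marginal value and let $o_1,\dots,o_K$ be its first elements. If $\tau=0$, then $f(A)=f(O)$. If $\tau>0$, then $O':=O\setminus A\subseteq E'$ and
\[
f(A)\ge f(o_1)+(K-1)\tau\ge f(O)/n+\ee\Delta\tau .
\]
Submodularity gives $\sum_{e\in O'}f_A(e)\ge f_A(O')$, and hence $c\tau\, g(O')\le c f_A(O')$. So, with probability at least $1-\delta$,
\begin{align*}
f(A\cup S')&\ge f(A)+\Bigl(1-\frac c\ee\Bigr)f_A(O')-c\tau\Delta\\
&=\Bigl(1-\frac c\ee\Bigr)f(O)+\frac c\ee f(A)-c\tau\Delta
\ \ge\ \Bigl(1-\frac c\ee+\frac c{\ee n}\Bigr)f(O).
\end{align*}
The bound in expectation follows because $\delta\le c/(\ee n)$. There are at most $n^K$ sequences, so (a) and (b) give the two stated running times.
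\end{proof}

\section{Proof of Theorem~\ref{the:gl}}\label{sec:algorithm}

Sections~\ref{subsec:potential} and~\ref{subsec:local} develop the local search. Sections~\ref{subsec:counts} and~\ref{subsec:absorb} use it to prove (a) and (b), respectively.

\subsection{The potential}\label{subsec:potential}

Let $S(t)$ be the random subset of $S$ that contains each element independently with probability $t$. Define
\[
\Phi(S)=\int_0^1\frac{\ee^{t-1}}{t}\E[g(S(t))]\,dt,\qquad
\Psi(S)=\int_0^1\ee^{t-1}\E[g(S(t))]\,dt .
\]
Up to scaling, $\Phi$ is the potential of~\cite{FW}. For $e\notin S$, we have
\begin{equation}\label{eq:marginals}
\Phi_S(e)=\int_0^1\ee^{t-1}\E[g_{S(t)}(e)]\,dt,\qquad
\Psi_S(e)=\int_0^1t\,\ee^{t-1}\E[g_{S(t)}(e)]\,dt .
\end{equation}
Thus $\Phi$ is monotone submodular, and each marginal value of $\Phi+\Psi$ is at most $\int_0^1(1+t)\ee^{t-1}dt=1$. Integration by parts gives
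\begin{equation}\label{eq:parts}
\sum_{e\in S}\Phi_{S-e}(e)=\int_0^1\ee^{t-1}\frac{d}{dt}\E[g(S(t))]\,dt=g(S)-\Psi(S).
\end{equation}
For $U\subseteq E$, define the affine function
\[
L_U(x)=g(U)+\sum_{e\in E}\Phi_{U-e}(e)\bigl(x(e)-\bone_U(e)\bigr)=\Psi(U)+\sum_{e\in E}\Phi_{U-e}(e)\,x(e).
\]
The first part of the next lemma is the basic inequality of~\cite{FW}.

\begin{lemma}\label{lem:potential}
\emph{(i)} For all $U,O\subseteq E$, we have $L_U(\bone_O)\ge(1-1/\ee)g(O)$.

\emph{(ii)} Let $I\subseteq U$, and fix an order on $U\setminus I$. Put $u(e)=\Phi_{I-e}(e)$ for $e\in I$ and $u(e)=\Phi_U(e)$ for $e\notin U$. For $e\in U\setminus I$, let $u(e)$ be its marginal $\Phi$-value with respect to $I$ together with its predecessors in $U\setminus I$. Then, for all $x\ge0$ and $z\le\bone_U$,
\[
\ip{u}{x-z}\ge L_U(x)-g(I)-|U\setminus I|.
\]
\end{lemma}
\begin{proof}
Every set $R$ satisfies $g(O)\le g(R)+\sum_{e\in O}g_{R-e}(e)$. Taking the expectation for $R=U(t)$ and integrating against $\ee^{t-1}$ proves (i).

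For (ii), submodularity gives $u(e)\ge\Phi_{U-e}(e)\ge0$ for all $e$. Hence $\ip ux\ge L_U(x)-\Psi(U)$. By~\eqref{eq:parts},
\[
\ip uz\le u(U)=g(I)-\Psi(I)+\Phi(U)-\Phi(I).
\]
Subtract, and use $(\Phi+\Psi)(U)-(\Phi+\Psi)(I)\le|U\setminus I|$.
\end{proof}

We evaluate $\Phi$ by sampling. Summing~\eqref{eq:marginals} along an ordering of $S$ expresses $\Phi(S)$ as the mean of a random variable in $[0,n]$, which can be sampled with $O(n)$ queries. Put $\eta=1/(8n)$. By Hoeffding's inequality, time $\poly(n,\log(1/\delta))$ suffices to obtain an estimate $\widetilde\Phi(S)\in[0,n]$ whose error exceeds $\eta$ with probability at most $\delta2^{-n}$. Each estimate is computed when first needed and then reused.

For the analysis, we may regard all $2^n$ estimates as drawn in advance. With probability at least $1-\delta$, all have error at most $\eta$, and \emph{we assume this from now on}. The algorithms use no other randomness. Let $\widetilde L_U$ be given by the first formula for $L_U$, with $\widetilde\Phi$ in place of $\Phi$. Then $|\widetilde L_U-L_U|\le2n\eta=1/4$ on $[0,1]^E$.

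\subsection{Local search over fractional vertices}\label{subsec:local}

Let $\{C_j\}$ be a partition of $E$ into \emph{classes}, let the $y_j$ be integers, and let $A$ be a matrix with $r-1\ge0$ rows. We consider a nonempty polytope
\begin{equation}\label{eq:polytope}
P=\{x\in[0,1]^E:\ x(C_j)=y_j\text{ for all }j,\ \ Ax=a,\ \ w(x)\le b\}.
\end{equation}
For a vertex $z$ of $P$, put
\begin{gather*}
S(z)=\{e:z(e)=1\},\qquad F(z)=\{e:0<z(e)<1\},\\
\caU(z)=\{U\supseteq S(z):|U\setminus S(z)|\le4r+2\}.
\end{gather*}
A class that meets $F(z)$ contains at least two of its elements, because class sums are integers. Counting tight constraints gives $|F(z)|\le|F(z)|/2+r$, that is, $|F(z)|\le2r$.

A vertex $z'$ is a \emph{neighbor} of $z$ if it agrees with $z$ outside some set $D\supseteq F(z)$ with $|D|\le4r+2$. Each such $D$ defines a face of $P$, whose vertices can be listed by trying the $2^{O(r)}$ choices of tight inequalities. Hence all neighbors can be listed in time $n^{O(r)}$. Our objective is the convex function $J(z)=\widehat\Phi(z)+\ell(z)$.

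\begin{lemma}\label{lem:exchange}
For every vertex $z$ and every $x\in P$, there are a neighbor $z'$ of $z$ and a set $U\in\caU(z)$ such that
\[
L_U(x)+\ell(x)\le g(S(z))+\ell(z)+4r+2+n\bigl(J(z')-J(z)\bigr).
\]
\end{lemma}
\begin{proof}
The vector $x-z$ sums to zero on every class. By repeatedly cancelling a positive coordinate against a negative one, we can write $x-z=\sum_{i=1}^nv_i$. Here each $v_i$ is zero or a positive multiple of some $\bone_e-\bone_{e'}$, where $e,e'$ lie in the same class, $x(e)>z(e)$, and $x(e')<z(e')$. For $\lambda\in\bbR^n$, put $v(\lambda)=\sum_i\lambda_iv_i$. If $\lambda\in[0,1]^n$, then $z+v(\lambda)$ lies coordinatewise between $z$ and $x$ and has the prescribed class sums.

Let $B$ be the matrix with $r+1$ rows whose $i$th column is $(1,Av_i,w(v_i))$. Take a positive vector $\xi\in\bbR^n$ with coordinate sum one such that $B\xi$ is not in the span of fewer than $\operatorname{rank}B$ columns. The last condition excludes finitely many proper linear subspaces, so $\xi$ can be arbitrarily close to $(1/n,\dots,1/n)$. The polytope $Q=\{\lambda\ge0:B\lambda=B\xi\}$ lies in $[0,1]^n$, and the support of each of its vertices indexes a column basis of $B$.

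Maximize $\ip{u^\pi+\ell}{v(\lambda)}$ jointly over $\lambda\in Q$ and the orderings $\pi$ compatible with $z$. We may take $\lambda$ to be a vertex; let $\beta$ be its support. Put
\[
D=F(z)\cup\bigcup_{i\in\beta}\operatorname{supp}v_i,\qquad I=S(z)\setminus D,\qquad U=S(z)\cup D.
\]
Then $U\setminus I=D$ and $|D|\le2r+2(r+1)=4r+2$.

Consider any ordering that lists $I$ first, then $D$ in the order given by $\pi$, and then $E\setminus U$. It is compatible with $z$. Compared with $\pi$, the marginal values do not increase on $D\cap S(z)$, where $v(\lambda)\le0$. They are unchanged on $F(z)$, and they do not decrease on the rest of $D$, where $v(\lambda)\ge0$. Since $v(\lambda)$ is supported on $D$, every such ordering also forms a maximizing pair with $\lambda$. Let $u$ be the vector of Lemma~\ref{lem:potential}(ii) for $I$, $U$, and this order on $D$.

Fix $i\notin\beta$. Only the negative coordinate of $v_i$ can lie in $I$, and only its positive coordinate can lie outside $U$. In these cases, place the former last in $I$ and the latter first in $E\setminus U$. This gives an ordering $\pi_i$ of the above form with $u^{\pi_i}=u$ on $D\cup\operatorname{supp}v_i$. Let $h^i\in\ker B$ be the vector supported on $\beta\cup\{i\}$ whose $i$th coordinate is one. Since $\lambda+\theta h^i\in Q$ for small $\theta>0$, maximality gives
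\[
\ip{u+\ell}{v(h^i)}=\ip{u^{\pi_i}+\ell}{v(h^i)}\le0 .
\]
Now $\xi-\lambda=\sum_{i\notin\beta}\xi_ih^i$. Together with Lemma~\ref{lem:lovasz}, this yields
\[
\ip{u+\ell}{v(\xi)}\le\ip{u+\ell}{v(\lambda)}\le J(z+v(\lambda))-J(z).
\]

Let $\xi\to(1/n,\dots,1/n)$ along a sequence on which $D$ and $u$ are constant and $\lambda$ converges. The limit $z''$ of $z+v(\lambda)$ satisfies
\[
\ip{u+\ell}{x-z}\le n\bigl(J(z'')-J(z)\bigr).
\]
The point $z''$ has the same images under $A$ and $w$ as $z+(x-z)/n\in P$, so $z''\in P$. It lies in the face of points that agree with $z$ outside $D$. By convexity, some vertex $z'$ of this face has $J(z')\ge J(z'')$. Lemma~\ref{lem:potential}(ii) and $g(I)\le g(S(z))$ complete the proof.
\end{proof}

\begin{lemma}\label{lem:local}
In time $Mn^{O(r)}\poly(\log(1/\delta))$, one can find a vertex $z$ of $P$ such that, for every $x\in P$,
\[
\min_{U\in\caU(z)}L_U(x)+\ell(x)\le g(S(z))+\ell(z)+4r+\tfrac52 .
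\]
\end{lemma}
\begin{proof}
Define $\widetilde J$ by using $\widetilde\Phi$ in the integral formula for $\widehat\Phi$. Then $|\widetilde J-J|\le\eta$ and $0\le\widetilde J\le n(M+1)$. Start at any vertex, and move to a neighbor as long as this increases $\widetilde J$ by more than $\eta$. There are $O(n^2M)$ moves. At the end, every neighbor $z'$ satisfies $n(J(z')-J(z))\le3n\eta<1/2$, and Lemma~\ref{lem:exchange} applies.
\end{proof}

\subsection{Searching for the class counts}\label{subsec:counts}

The following form of Lenstra's method lets us find suitable values $y_j$ without enumerating them.

\begin{lemma}\label{lem:lenstra}
Suppose that an oracle returns a rational vector $a_y$ for each queried $y\in\bbZ^M$. With $M^{O(M)}\poly(\log n)$ queries, each of length $\poly(M,\log n)$, one can ensure that every $y^*\in\{0,\dots,n\}^M$ satisfies $\ip{a_y}{y^*-y}\le0$ for some queried $y$. The running time is $M^{O(M)}$ times a polynomial in $\log n$ and the length of the answers.
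\end{lemma}
\begin{proof}
Call $y^*\in\{0,\dots,n\}^M$ \emph{alive} if $\ip{a_y}{y^*-y}>0$ for all $y$ queried so far. We describe a recursive procedure that leaves no alive point in a given rational affine subspace $H$. It is called with $H=\bbR^M$.

First replace $H$ by the affine hull of $H\cap\{0,\dots,n\}^M$, which can be computed with $O(M^2)$ integer programs. If it is empty, return. If it is one point, query that point and return. Otherwise, use a Hermite normal form to identify $H$ with $\bbR^m$ and $H\cap\bbZ^M$ with $\bbZ^m$. Since $H$ is spanned by points of the box, this identification has length $\poly(M,\log n)$. The alive points of $H$ therefore lie in a ball of radius $R$ with $\log R=\poly(M,\log n)$.

Run the method of Lemma~\ref{lem:geometry}(iii). At an ellipsoid $\caE$, look for an integer point $y\in\caE^-$ and query it. If $\ip{a_y}{\cdot}$ is constant on $H$, then no point of $H$ is alive, and we return. Otherwise, supply the halfspace $\{y'\in H:\ip{a_y}{y'-y}\ge0\}$. All alive points of $H$ remain in the current ellipsoid.

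We stop when $\caE^-$ has no integer point or $\caE$ has volume less than one. In the second case, averaging shows that some translate of $\caE$ has no integer point. In both cases, Lemma~\ref{lem:geometry}(i) and (ii) give a nonzero integer vector along which $\caE$ has width at most $m(m+1)$. The alive points of $H$ thus lie in at most $m(m+1)+1$ hyperplanes of $H$, on which we recurse. The recursion has depth at most $M$, and hence $M^{O(M)}$ nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:gl}(a)]
Use the classes $C_j=\{e:\lfloor\ell(e)\rfloor=j\}$ for $0\le j<M$, and let $\sigma(x)=(x(C_j))_j$. Put
\[
K=\{x\in[0,1]^E:w(x)\le b\},\qquad P_y=\{x\in K:\sigma(x)=y\}\quad(y\in\bbZ^M).
\]
For a query $y$, we construct a polytope $K_y\subseteq K$ disjoint from $P_y$. If $P_y$ is empty, put $K_y=K$.

Otherwise, apply Lemma~\ref{lem:local} to $P_y$, with $r=1$. The resulting vertex $z$ is either integral or has two fractional coordinates, which lie in one class and sum to one. Let $S_y$ consist of $S(z)$ and the lighter of these two elements, if they exist. Then $w(S_y)\le b$ and
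\[
V_y:=g(S_y)+\ell(S_y)\ge g(S(z))+\ell(z)-1 .
\]
Put
\[
K_y=\{x\in K:\ \widetilde L_U(x)+\ell(x)\ge V_y+8\text{ for all }U\in\caU(z)\}.
\]
By Lemma~\ref{lem:local}, each $x\in P_y$ has some $U\in\caU(z)$ with $\widetilde L_U(x)+\ell(x)\le V_y+1+\frac{13}2+\frac14$. Hence $K_y\cap P_y=\emptyset$.

The system $x\in K_y$, $\sigma(x)=y$ is infeasible and has polynomial size. By Farkas' lemma, linear programming finds a vector $a_y$ with $\ip{a_y}{\sigma(x)-y}>0$ for all $x\in K_y$. (If inaccurate estimates make the system feasible, we stop and output $\emptyset$.) We run Lemma~\ref{lem:lenstra} with this oracle and output the best set $S_y$ found.

Let $w(O)\le b$. Some queried $y$ satisfies $\ip{a_y}{\sigma(\bone_O)-y}\le0$, so $\bone_O\in K\setminus K_y$. Hence $P_y$ is nonempty, and for some $U$, Lemma~\ref{lem:potential}(i) gives
\[
(1-1/\ee)g(O)+\ell(O)\le\widetilde L_U(\bone_O)+\ell(O)+\tfrac14<V_y+9.\qedhere
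\]
\end{proof}

\subsection{Rounding with an absorbing set}\label{subsec:absorb}

Let $p$ be the linear function with $p(e)=\lfloor\ell(e)\rfloor$, and let $d=O(\log M)$ be the least positive integer with $2^d>dM$. By the pigeonhole principle, any list of $d$ numbers from $\{0,\dots,M-1\}$ has two different sublists with the same sum. For a list $T=(t_1,\dots,t_m)$, put
\[
\spn(T)=\{\ip{T}{\zeta}:\zeta\in\{-1,0,1\}^m\}.
\]
The span of the empty list is $\{0\}$.

A \emph{free move} for a set $R$ is a nonempty set $Z$ with $|Z|\le d$ such that
\[
p(R\triangle Z)=p(R)\quad\text{and}\quad w(R\triangle Z)\le w(R).
\]
For a given $Z$, this property depends only on $R\cap Z$. A set $R\subseteq Y$ is \emph{rigid in $Y$} if no subset of $Y$ is a free move for $R$.

\begin{lemma}\label{lem:rigid}
For every $Y\subseteq E$, the sets that are rigid in $Y$ can be listed in time $n^{O(d)}$.
\end{lemma}
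\begin{proof}
Let $W\subseteq Y$ have size $d$. It has disjoint subsets $W_1,W_2$, not both empty, with $p(W_1)=p(W_2)$. Name them so that $w(W_1)\ge w(W_2)$. If $R\cap W=W_1$, then $W_1\cup W_2$ is a free move for $R$. So the rigid sets do not shatter $W$, and by Lemma~\ref{lem:sauer} there are $n^{O(d)}$ of them.

If $R$ is rigid in $Y$ and $Y'\subseteq Y$, then $R\cap Y'$ is rigid in $Y'$. We can therefore build the list by adding the elements of $Y$ one at a time and testing both extensions of each listed set.
\end{proof}

We next show that a few free moves can correct errors in the values of the elements of all other free moves. It matters that the weight of a correction is bounded by a \emph{linear} function of the error.

\begin{lemma}\label{lem:absorb}
For every $O\subseteq E$, there are a set $X$ with $|X|\le2d^4$, a list $T\in\{0,\dots,M-1\}^m$ with $m<d$, and a vector $\mu\in\bbR^m$ with the following properties.
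\begin{itemize}
\item[(i)] If $Z$ is a free move for $O$ disjoint from $X$, then $p(e)\in\spn(T)$ for all $e\in Z$.
\item[(ii)] For every $\zeta\in\bbZ^m$ with $\|\zeta\|_1\le2d^2$, there is a set $X_\zeta\subseteq X$ with
\[
p(O\triangle X_\zeta)-p(O)=\ip T\zeta,\qquad w(O\triangle X_\zeta)-w(O)\le\ip\mu\zeta .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Start with $X=\emptyset$ and perform $q=2d^2$ rounds. Round $i$ begins with an empty list $T_i$. While some free move $Z$ for $O$ is disjoint from $X$ and has an element $e$ with $p(e)\notin\spn(T_i)$, we append $p(e)$ to $T_i$ and add $Z$ to $X$. All sublists of $T_i$ have different sums, so $|T_i|<d$. Hence $|X|\le qd^2$. Let $T=T_q=(t_1,\dots,t_m)$. Property (i) is the stopping condition of the last round.

Consider a pair $(Z,e)$ chosen in this process. Flipping the membership of $e$ in $O$ and flipping the membership of the elements of $Z-e$ change $p$ by opposite amounts $\pm p(e)$. The two changes in $w$ have a nonpositive sum. So there is a number $\omega$ such that, for each $s\in\{-1,0,1\}$, flipping some subset of $Z$ changes $p$ by $s\,p(e)$ and changes $w$ by at most $s\omega$.

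The free move that contributed $t_j$ in round $q$ was available when any earlier round stopped. Thus $t_j\in\spn(T_i)$ for every $i\le q$. The chosen free moves are disjoint, so their effects add up. Consequently there are numbers $\omega_{ij}$ such that, for each $s\in\{-1,1\}$, flipping some elements added in round $i$ changes $p$ by $st_j$ and changes $w$ by at most $s\omega_{ij}$.

Put $\mu_j=\frac1q\sum_i\omega_{ij}$. Write $\zeta$ as a sum of at most $q$ signed unit vectors, assign these to distinct rounds uniformly at random, and perform the corresponding flips. The change in $p$ is always $\ip T\zeta$, and the expected change in $w$ is at most $\ip\mu\zeta$. Some assignment therefore satisfies (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:gl}(b)]
Fix $O$ with $w(O)\le b$, and take $X,T,\mu$ from Lemma~\ref{lem:absorb}. The algorithm tries all values of the guesses below, skips those that give an empty polytope, and outputs the best feasible set that it examines.
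\begin{enumerate}
\item Guess $X$, $O\cap X$, and $T$. Put $W=\{e\notin X:p(e)\in\spn(T)\}$ and $Y=E\setminus(X\cup W)$. Choose $A\in\{-1,0,1\}^{m\times E}$ whose column $A_e$ satisfies $\ip{T}{A_e}=p(e)$ for $e\in W$ and is zero for $e\notin W$.
\item Guess $O\cap Y$ among the sets that are rigid in $Y$. Guess $|O\cap W|$ and $A\bone_O$.
\item Apply Lemma~\ref{lem:local} to
\[
P=\{x\in[0,1]^E:\ x=\bone_O\text{ outside }W,\ \ x(W)=|O\cap W|,\ \ Ax=A\bone_O,\ \ w(x)\le b\},
\]
and let $z$ be the resulting vertex.
\item Examine all sets that agree with $S(z)$ outside $X\cup F(z)$.
\end{enumerate}
By Lemma~\ref{lem:absorb}(i), $O\cap Y$ is indeed rigid in $Y$. The polytope $P$ has the form~\eqref{eq:polytope} with $r=m+1\le d$, where the classes are $W$ and the singletons outside $W$. Since $M\le2^d$, the total running time is $n^{O(d^4)}\poly(\log(1/\delta))$.

Consider the correct guesses. Then $\bone_O\in P$, so Lemmas~\ref{lem:potential}(i) and~\ref{lem:local} give
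\begin{equation}\label{eq:fractional}
g(S(z))+\ell(z)\ge(1-1/\ee)g(O)+\ell(O)-4d-3 .
\end{equation}
Let $R$ contain each element $e$ independently with probability $z(e)$, and put
\[
\zeta=A(\bone_O-\bone_R)=A(z-\bone_R).
\]
This is an integer vector with mean zero, and $\|\zeta\|_1\le m|F(z)|\le2d^2$. Since $\bone_R$, $z$, and $\bone_O$ agree outside $W$, we have $p(O)-p(R)=\ip T\zeta$ and $p(z)=p(O)$.

Put $S=R\triangle X_\zeta$. As $R\cap X=O\cap X$, Lemma~\ref{lem:absorb}(ii) gives $p(S)=p(O)$ in every outcome, and
\[
\E[w(S)]\le w(z)+\ip{\mu}{\E[\zeta]}\le b .
\]
Fix an outcome with $w(S)\le b$. This set is examined in Step~4. The vector $\bone_S-z$ is supported on $X\cup F(z)$, and the coefficients of $\ell-p$ lie in $[0,1)$. Since $p(S)=p(z)$, we obtain $\ell(S)\ge\ell(z)-|X|-2d$. Also, $g(S)\ge g(S(z))-|X|$. Together with~\eqref{eq:fractional}, this proves the claim with $\Delta=4d^4+6d+3$.
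\end{proof}

\section{Proof of Theorem~\ref{the:lower}}\label{sec:lower}

This section is independent of Section~\ref{sec:algorithm} and has its own notation. We deduce the theorem from the following proposition.

\begin{proposition}\label{pro:hard}
There is an absolute constant $C_0\ge1$ with the following property. Let $d,s,t,N$ be positive integers such that $d+1$ and $s$ are powers of two and $s\ge4(d+1)$. Put $k=s^8$, and suppose that $d\ge C_0t^2\ln k$. Then there is a distribution over instances with $n=k^4N$ elements, all with the same weights and the same curvature $c=k^{-\Theta(d)}$, on which an algorithm with $q$ queries outputs a feasible $(1-c/\ee-c^2)$-approximate solution with probability at most
\[
(q+1)\bigl(k^{-s/(4d+4)}+(k^2/N)^t\bigr).
\]
\end{proposition}

Fix a smooth nonincreasing function $\chi:\bbR\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $B(\xi)=\int_0^\xi(1-\chi)$. Then $B=0$ on $(-\infty,1]$, $B'\ge0$ everywhere, and $B'=1$ on $[2,\infty)$. For a vector $u$, let $\sigma(u)$ be the sum of its coordinates and $\|u\|$ its Euclidean norm. In the proof of the proposition, all constants in $O(\cdot)$ are absolute.

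\subsection{Planting a solution}

In the next lemma, $u$ describes ordinary elements, $v$ describes hidden elements, and $1-\psi$ will be the submodular function.

\begin{lemma}\label{lem:plant}
There is an absolute constant $\gamma_0\in(0,1/2)$ with the following property. Let $C\subseteq\{1,\dots,m\}$ have size $k$, let $D=\frac1k\sum_{i\in C}\partial_i$, and let $\tau_0\in(0,1/8]$. Let $\Lambda:\bbR_+^m\to\bbR$ be smooth with $\Lambda(0)=0$ and $D\Lambda\ge1$. Suppose that all partial derivatives of $\Lambda-\sigma$ of orders one to three are at most $\gamma_0$ in absolute value. Then there is a smooth function $\psi(u,v)$ on $\bbR_+^m\times[0,1/k]^C$ such that
\begin{itemize}
\item[(i)] all first partial derivatives of $\psi$ are nonpositive, and all second ones are nonnegative;
\item[(ii)] $\psi(u,v)=\ee^{-\Lambda(u+v)}$ whenever $\sigma(v)\le\tau_0$;
\item[(iii)] $\psi(0,\bone_C/k)\le8\tau_0$.
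\end{itemize}
\end{lemma}
\begin{proof}
Put $\tau=\sigma(v)\in[0,1]$, and define
\[
b(u)=D\Lambda(u)-1\ge0,\qquad\rho_i(u)=\partial_i\Lambda(u)-b(u)\quad(i\in C),\qquad z=\sum_{i\in C}v_i\rho_i(u).
\]
The functions $b$ and $\rho_i-1$, and their first and second partial derivatives, are $O(\gamma_0)$. We take $\gamma_0$ so small that $\rho_i\in[1/2,2]$. Since $\sum_{i\in C}\rho_i=k$,
\begin{equation}\label{eq:one-minus-z}
1-z=\sum_{i\in C}\Bigl(\frac1k-v_i\Bigr)\rho_i(u).
\end{equation}
Hence $0\le z\le\min\{1,2\tau\}$.

Define $\Xi$ by $\Xi(0)=1$, $\Xi'(0)=-1$, and $\Xi''(z)=\ee^{-z}\chi(z/(4\tau_0))$. Then $\Xi(z)=\ee^{-z}$ for $z\le4\tau_0$, and on $[0,1]$ we have
\[
0\le\Xi''\le1,\qquad-1\le\Xi'\le-1/\ee,\qquad1-z\le\Xi(z)\le1 .
\]
Moreover, $\Xi(1)=\int_0^1(1-z)\Xi''(z)\,dz\le8\tau_0$. Finally, put
\begin{gather*}
\mu(\tau)=\int_0^\tau\chi(\theta/\tau_0)\,d\theta,\qquad
R(u,v)=\Lambda(u+v)-\Lambda(u)-\ip{\nabla\Lambda(u)}{v},\\
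\psi(u,v)=\exp\bigl(-\Lambda(u)-b(u)\mu(\tau)-\chi(\tau/\tau_0)R(u,v)\bigr)\cdot\Xi(z).
\end{gather*}
Property (ii) follows from $b\tau+z=\ip{\nabla\Lambda(u)}{v}$. At $(0,\bone_C/k)$ we have $\tau=z=1$ and the exponential factor is at most one, which gives (iii). We verify (i) in two regions.

\emph{The region $\tau\le2\tau_0$.} Here $\psi=\ee^{-\Theta}$, where $\Theta=\Lambda(u)+z+b\mu+\chi(\tau/\tau_0)R$. By Taylor's theorem, $R=O(\gamma_0\tau^2)$, its first partial derivatives are $O(\gamma_0\tau)$, and its second ones are $O(\gamma_0)$. Since $\tau\le2\tau_0$, the first and second partial derivatives of $\chi(\tau/\tau_0)R$ are $O(\gamma_0)$. The same holds for $b\mu$, except for the second derivatives in two $v$-coordinates, which equal $b\mu''\le0$. So every first partial derivative of $\Theta$ is $1+O(\gamma_0)$, and every second one is at most $O(\gamma_0)$. For small $\gamma_0$, property (i) follows from
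\[
\partial\psi=-\psi\,\partial\Theta,\qquad\partial\partial'\psi=\psi\,(\partial\Theta\,\partial'\Theta-\partial\partial'\Theta).
\]

\emph{The region $\tau\ge2\tau_0$.} Here $\psi=G(u)\Xi(z)$, where $G=\exp(-\Lambda-\mu(2\tau_0)b)$. The first partial derivatives of $G$ are $(-1+O(\gamma_0))G$, and its second ones are $(1+O(\gamma_0))G$. By~\eqref{eq:one-minus-z}, the first and second partial derivatives of $z$ in $u$ are $O(\gamma_0(1-z))$, and hence $O(\gamma_0\Xi(z))$. Therefore
\begin{gather*}
\partial_{u_i}\psi=G\,\Xi\cdot(-1+O(\gamma_0)),\qquad
\partial_{u_i}\partial_{u_j}\psi=G\,\Xi\cdot(1+O(\gamma_0)),\\
\partial_{v_i}\psi=G\,\Xi'\rho_i,\qquad
\partial_{v_i}\partial_{v_j}\psi=G\,\Xi''\rho_i\rho_j,\qquad
\partial_{u_i}\partial_{v_j}\psi=G\cdot(-\Xi'+O(\gamma_0)).
\end{gather*}
For small $\gamma_0$, all of these have the required signs.
\end{proof}

\subsection{Penalizing zero-sum sets}

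Let $d,s,t,N,k$ be as in Proposition~\ref{pro:hard}. We use $m=k^4$ \emph{types}, arranged in $k/(d+1)$ \emph{groups}. Each group consists of $k^3$ \emph{bundles} of $d+1$ types each. Put $\beta=\sqrt{6d\ln m}$.

\begin{lemma}\label{lem:vectors}
There are vectors $a_1,\dots,a_m\in\{-1,1\}^d$ that sum to zero on each bundle and satisfy $|\ip{a_i}{a_j}|\le\beta$ for $i\ne j$.
\end{lemma}
\begin{proof}
Delete the all-ones column from the Sylvester--Hadamard matrix of order $d+1$. Its rows now sum to zero and have pairwise inner products $-1$. For each bundle, multiply these rows coordinatewise by one random sign vector, independently across bundles. By Hoeffding's inequality, two types from different bundles violate the bound with probability at most $2\ee^{-\beta^2/(2d)}=2m^{-3}$. A union bound finishes the proof.
\end{proof}

Fix such vectors, and put $\nu=d/(\beta k)$. Then
\begin{equation}\label{eq:nu}
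\nu\le s^{-7}\qquad\text{and}\qquad\nu k=\sqrt{\frac{d}{24\ln k}}\ge t\sqrt{C_0/24}.
\end{equation}
Choose one bundle from each group, and let $C$ be their union. Thus $|C|=k$ and $\sum_{i\in C}a_i=0$. For $u\in\bbR_+^m$, write $\sigma=\sigma(u)$ and define
\begin{gather*}
x=\sum_{i\in C}u_i,\qquad y=s\|u\|^2,\qquad Q=\frac1\beta\sum_{i<j}\ip{a_i}{a_j}u_iu_j,\\
\Pi_1=Q+\nu\Bigl(\sigma y+\frac\sigma8+B\bigl(16(x-y)\bigr)\Bigr),\qquad
\Pi=\chi(\sigma/2)\,\Pi_1+C_1B(\sigma),\qquad
\Lambda=\sigma+\gamma\Pi .
\end{gather*}
The term $Q$ penalizes zero-sum sets, and the other terms enforce the hypotheses of Lemma~\ref{lem:plant}. Only the term $B(16(x-y))$ depends on $C$. Let $\Lambda_0$ be $\Lambda$ with this term deleted.

\begin{lemma}\label{lem:Lambda}
For suitable absolute constants $C_1>0$ and $\gamma\in(0,1]$, the function $\Lambda$ satisfies the hypotheses of Lemma~\ref{lem:plant}.
\end{lemma}
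\begin{proof}
Clearly $\Lambda(0)=0$. Suppose that $\sigma\le4$. Then $Q$ and its partial derivatives are $O(1)$, while $y$ and its partial derivatives are $O(s)$. Hence $\Pi_1$ and its partial derivatives up to order three are $O(1+\nu s^3)=O(1)$. Further, $D\sigma=Dx=1$ and $Dy=2sx/k\in[0,1/2]$. Since $\sum_{i\in C}a_i=0$,
\[
DQ=\frac1{\beta k}\sum_{i\in C}\sum_{j\ne i}\ip{a_i}{a_j}u_j=-\frac{d}{\beta k}\,x=-\nu x .
\]
Therefore
\[
D\Pi_1\ge\nu\Bigl(\frac18-(x-y)+8B'\bigl(16(x-y)\bigr)\Bigr)\ge0 .
\]
The last inequality is clear if $x-y\le1/8$. Otherwise it holds because $B'(16(x-y))=1$ and $x\le4$.

Now let $\sigma$ be arbitrary. We have
\[
D\Pi=\chi(\sigma/2)D\Pi_1+\tfrac12\chi'(\sigma/2)\Pi_1+C_1B'(\sigma).
\]
The middle term is $O(1)$, and it vanishes unless $2\le\sigma\le4$, where $B'(\sigma)=1$. So a large constant $C_1$ ensures $D\Pi\ge0$, and hence $D\Lambda\ge1$. The partial derivatives of $\Pi$ of orders one to three are $O(1)$ everywhere, so a small constant $\gamma$ gives the required bounds.
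\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Proposition~\ref{pro:hard}]
The ground set $E$ has $N$ elements of each type. Choose the bundles that form $C$ independently and uniformly. Then form a hidden set $H$ by choosing one element of each type in $C$, again independently and uniformly. For $S\subseteq E$, let $u(S)_i$ be the number of elements of type $i$ in $S$, divided by $k$. Take $\psi$ from Lemma~\ref{lem:plant} with $\tau_0=t/k$, and define
\[
g(S)=\min\bigl\{1-\psi\bigl(u(S\setminus H),u(S\cap H)\bigr),\ 1-1/k\bigr\}.
\]
By Lemma~\ref{lem:plant}, $g$ is a truncation of a monotone submodular function, so it is monotone submodular. Moreover, $g(\emptyset)=0$ and $g(H)\ge1-8t/k$.

\emph{Blind sets.} Call $S$ \emph{blind} if $|S|\ge k^2$, or if $|S\cap H|\le t$ and the types of $S$ meet at most $s/(4d+4)$ of the chosen bundles. If $|S|\ge k^2$, then $\Lambda\ge\sigma/2$ gives
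\[
\psi\bigl(u(S\setminus H),u(S\cap H)\bigr)\le\ee^{-\Lambda(u(S\setminus H))}\le\ee^{-(k-1)/2}\le1/k,
\]
so $g(S)=1-1/k$. For any other blind set, $u=u(S)$ has at most $s/4$ nonzero coordinates in $C$. Hence $x\le\sqrt{s/4}\,\|u\|\le y+1/16$, the term $B(16(x-y))$ vanishes, and
\begin{equation}\label{eq:blind}
g(S)=\min\{1-\ee^{-\Lambda_0(u(S))},\ 1-1/k\}.
\end{equation}
Thus, on blind sets, $g$ agrees with a function $g_0$ that depends on neither $C$ nor $H$.

Fix $S$ with $|S|<k^2$. The number of chosen bundles that it meets is a sum of independent indicators with total mean at most $1/k$. Given $C$, the number $|S\cap H|$ is such a sum with total mean at most $k^2/N$. A sum of independent indicators with mean $\lambda$ is at least an integer $j\ge1$ with probability at most $\lambda^j$. Hence
\begin{equation}\label{eq:probability}
\Pr[S\text{ is not blind}]\le k^{-s/(4d+4)}+(k^2/N)^t .
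\end{equation}

\emph{The knapsack instance.} Put $W=k^2(2k+1)^d$. For an element $e$ of type $i$, define the integer
\[
\ell(e)=W+\sum_{j=1}^d(2k+1)^{j-1}a_i(j)\in\bigl[(1-k^{-2})W,\ (1+k^{-2})W\bigr].
\]
Extend $\ell$ linearly, and let $f=g+\ell$ and $w=\ell/(kW)$. If $\ell(S)=kW$, then the displayed range forces $|S|=k$. Uniqueness of base-$(2k+1)$ expansions with digits in $\{-k,\dots,k\}$ then gives $\sum_iu(S)_i\,a_i=0$. Also, $\ell(H)=kW$, so $H$ is feasible.

Singletons are blind, and $\Lambda_0(u(\{e\}))=\frac1k\bigl(1+\gamma\nu(\frac18+\frac s{k^2})\bigr)$. So $1/2\le kg(e)\le1+\gamma\nu/8+O(1/k)$. Since $g_{E-e}(e)=0$, the curvature of $f$ is $c=\max_eg(e)/f(e)$. It does not depend on $C$ or $H$, and $c=\Theta(1/(kW))=k^{-\Theta(d)}$. From $f(H)\le kW+1$, we obtain $cf(H)\le1+\gamma\nu/8+O(1/k)$. The optimal value is at least $f(H)$, so every $(1-c/\ee-c^2)$-approximate solution $S$ satisfies
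\begin{equation}\label{eq:allowed}
f(H)-f(S)\le\frac1\ee\Bigl(1+\frac{\gamma\nu}8\Bigr)+O(1/k).
\end{equation}

\emph{Feasible blind sets are not good enough.} Let $S$ be feasible and blind. If $\ell(S)\le kW-1$, then $f(S)\le kW$, and so $f(H)-f(S)\ge1-8t/k$. Otherwise $\ell(S)=kW$, and $u=u(S)$ satisfies $\sigma=1$, $\|u\|^2\ge1/k$, and
\[
0=\Bigl\|\sum_iu_ia_i\Bigr\|^2=d\|u\|^2+2\beta Q .
\]
Hence
\[
\Lambda_0(u)=1+\gamma\nu\Bigl(\frac18-\Bigl(\frac k2-s\Bigr)\|u\|^2\Bigr)\le1-\frac{\gamma\nu}4 .
\]
Using~\eqref{eq:blind}, we obtain in both cases
\[
f(H)-f(S)\ge\frac1\ee\Bigl(1+\frac{\gamma\nu}4\Bigr)-\frac{8t}k .
\]
By~\eqref{eq:nu}, this is incompatible with~\eqref{eq:allowed} once $C_0$ is large enough.

Finally, fix the random bits of an algorithm and run it with the oracle $g_0+\ell$, stopping it if it exceeds $q$ queries. Its queries and output form at most $q+1$ sets that do not depend on $C$ or $H$. If all of them are blind, then the algorithm behaves identically on $f$ and fails. The claim follows from~\eqref{eq:probability} and a union bound.
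\end{proof}

Irrational function values are not essential here. We can round $g(S)$ down to a multiple of $n^{-4}$ and add $n^{-4}(2n|S|-|S|^2)$. This preserves monotonicity, submodularity, and the role of blind sets, and the changes are absorbed by the $O(1/k)$ terms.

\begin{proof}[Proof of Theorem~\ref{the:lower}]
We apply Proposition~\ref{pro:hard} with $d$ large, $s\ge(d+1)^4$, and $N=k^{s/(4(d+1)^2)}$. Put $\epsilon=c^2/2=k^{-\Theta(d)}$. Then $N\ge k^{d^2/4}\ge\max\{k^8,1/\epsilon\}$. Since $t\le d$,
\[
k^{-s/(4d+4)}=N^{-(d+1)}\le(k^2/N)^t\le n^{-t/2}.
\]
An algorithm with expected ratio at least $1-c/\ee-\epsilon$ must reach the ratio $1-c/\ee-2\epsilon$ with probability at least $\epsilon\ge1/n$. Therefore
\[
q(n,\epsilon)+1\ge\tfrac12\,n^{t/2-1}.
\]

For (i), let $d\to\infty$, and take $s=(d+1)^4$ and $t=\lfloor\sqrt{d/(C_0\ln k)}\rfloor$. Then $\log(1/\epsilon)=\Theta(d\log d)$ and $t=\Theta(\sqrt{d/\log d})$, which gives the stated bound.

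For (ii), fix $t=2\lceil a\rceil+4$, let $s\to\infty$, and take the least admissible $d$. Then $d=\Theta(\log s)$ and $\log(1/\epsilon)=\Theta(\log^2s)$, with constants depending on $a$. For large $s$, we obtain $h(\epsilon)\ge n/2-1\ge2^{\sqrt s}$.
\end{proof}

\section{The Budget Allocation Problem}\label{sec:applications}

We use the formulation in~\cite[Section~5]{Yos}. A bipartite graph joins media channels $A$ to customers $B$, and $\Gamma(b)$ is the set of channels adjacent to customer $b$. Channel $a$ offers a set $E_a$ of $n_a$ trials, each of weight $w(a)$. A trial fails to activate an adjacent customer with probability $p(a)\in(0,1)$. The objective on $E=\bigcup_aE_a$ is
\[
f(S)=\sum_{b\in B}\Bigl(1-\prod_{a\in\Gamma(b)}p(a)^{|S\cap E_a|}\Bigr).
\]
This function is monotone. By Corollaries~5.2 and~5.3 of~\cite{Yos}, it is submodular and satisfies $c_f\le1-\rho$, where
\[
\rho=\min_{b\in B}\ \min_{a\in\Gamma(b)}\ \frac1{p(a)}\prod_{a'\in\Gamma(b)}p(a')^{n_{a'}}>0 .
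\]
Theorem~\ref{the:intro} with $c=1-\min\{\rho,1/2\}$ gives the following.

\begin{corollary}
The budget allocation problem has a randomized algorithm with approximation ratio $1-1/\ee+\min\{\rho,1/2\}/\ee$ whose running time is polynomial in the input length and $\sum_an_a$.
\end{corollary}

To certify a ratio above $1-1/\ee$ from the same curvature bound, the algorithm of~\cite{Yos} needs $\epsilon<\rho/\ee$, and its time bound is then at least exponential in $1/\rho$.

\begin{thebibliography}{99}\small

\bibitem{Ban} W.~Banaszczyk. New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.} 296, 1993.

\bibitem{Basu} A.~Basu. Complexity of optimizing over the integers. arXiv:2110.06172.

\bibitem{BZ} S.~Bruggmann and R.~Zenklusen. Submodular maximization through the lens of linear programming. arXiv:1711.11316.

\bibitem{CC} M.~Conforti and G.~Cornu\'ejols. Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado--Edmonds theorem. \emph{Discrete Appl. Math.} 7, 1984.

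\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Oper. Res. Lett.} 34, 2006.

\bibitem{EN} A.~Ene and H.~L. Nguyen. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. \emph{ICALP}, 2019.

\bibitem{Feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.

\bibitem{Fel} M.~Feldman. Guess free maximization of submodular and linear sums. \emph{Algorithmica} 83, 2021.

\bibitem{FNS} M.~Feldman, Z.~Nutov, and E.~Shoham. Practical budgeted submodular maximization. arXiv:2007.04937.

\bibitem{FW} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.} 43, 2014.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HFWK} C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. \emph{ICML}, 2019.

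\bibitem{IK} O.~H. Ibarra and C.~E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{J. ACM} 22, 1975.

\bibitem{Jiang} Z.~Jiang, S.~Chen, H.~Zhang, W.~Yang, and S.~Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633.

\bibitem{Kan} R.~Kannan. Minkowski's convex body theorem and integer programming. \emph{Math. Oper. Res.} 12, 1987.

\bibitem{KK} M.~Klimm and M.~Knaack. Maximizing a submodular function with bounded curvature under an unknown knapsack constraint. arXiv:2209.09668.

\bibitem{KSS} A.~Kulik, R.~Schwartz, and H.~Shachnai. A refined analysis of submodular greedy. \emph{Oper. Res. Lett.} 49, 2021.

\bibitem{Len} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8, 1983.

\bibitem{Lov} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

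\bibitem{NW} G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.} 3, 1978.

\bibitem{Sau} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13, 1972.

\bibitem{Svi} M.~Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. \emph{Oper. Res. Lett.} 32, 2004.

\bibitem{SVW} M.~Sviridenko, J.~Vondr\'ak, and J.~Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Math. Oper. Res.} 42, 2017.

\bibitem{Von} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.} 42, 2013.

\bibitem{Yos} Y.~Yoshida. Maximizing a monotone submodular function with a bounded curvature under a knapsack constraint. arXiv:1607.04527.

\end{thebibliography}

\end{document}
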